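# THE GENERALIZED DERIVATIVE AND THE CLASSICAL EULER-LAGRANGE EQUATION FOR CONTROL OF SEPARABLE QUASI-LINEAR ELLIPTIC EQUATIONS WITH LIPSCHITZ COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the equation $-\sum_i(a_i(y_{x_i}))_{x_i}=u$ with controls $u\in L^2$, where the $a_i$ are only globally Lipschitz and strongly increasing. We determine the Bouligand generalized derivative of the control-to-state map at every control. It is the G-closure of a class of linearized equations in which the generalized gradient of $a_i$ occurs only where $\nabla y_{x_i}=0$. The map is strictly differentiable on a dense $G_\delta$ set. For the control cost $\frac\nu2\|u\|^2$, with no bounds or with $H^1$ bounds whose partial derivatives are a.e. nonzero, every local minimizer satisfies the Euler-Lagrange equation with the ordinary derivatives of the $a_i$. If in addition the state cost is $C^1$, the reduced state cost is strictly differentiable at every Clarke stationary point.

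**KEY WORDS AND PHRASES:** Optimal control, Quasi-linear equation, Generalized derivative, G-convergence, Necessary condition.

**2020 AMS SUBJECT CLASSIFICATION CODES:** 49K20, 49J52, 35J62, 35B27.

## 1. INTRODUCTION

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The norm and inner product of $L^2=L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. A control $u\in L^2$ determines the state $y=\Theta(u)\in H_0^1$ through

$$-\sum_{i=1}^n(a_i(y_{x_i}))_{x_i}=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Our only assumption on the functions $a_i:\mathbb R\to\mathbb R$ is

$$0<\eta\le\frac{a_i(s)-a_i(t)}{s-t}\le M\qquad(s\ne t). \tag{1.2}$$

We write $\dot a_i$ for the derivative. The symbol $\partial$ denotes Clarke's generalized gradient, or the subdifferential of a convex function. The control problem is

$$(ocp)\qquad \min_{u\in L^2}\ F(u)+\Phi(u),\qquad F(u)=G(\Theta(u)),$$

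where $G:L^2\to\mathbb R$ is locally Lipschitz and $\Phi$ is proper, convex and lower semicontinuous. The main case is

$$\Phi(u)=\tfrac\nu2\|u\|^2\ \text{ if }u_a\le u\le u_b,\qquad \Phi(u)=+\infty\ \text{ otherwise}. \tag{1.3}$$

Here $\nu>0$, $u_a\le u_b$, and *each bound is either absent or an $H^1$ function all of whose first partial derivatives are nonzero a.e.* This excludes constant bounds. Any $H^1$ bound has the property after adding $c\cdot x$, for almost every $c\in\mathbb R^n$.

Smooth quasi-linear problems were treated by Casas and Fernández [3]. Gong and Fei [9] asked for the Euler-Lagrange condition when the $a_i$ are not smooth. They also allow polynomial growth, which we do not treat. Following the smoothing method of Barbu [2] and Tiba [19], they state the inclusion

$$\sum_i\big(\partial a_i(\bar y_{x_i})\,\bar p_{x_i}\big)_{x_i}\ni\bar q,\qquad \bar p=\nabla\Phi(\bar u),\quad \bar q\in\partial G(\bar y). \tag{1.4}$$

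Their last step passes to the limit in a product of two weakly convergent sequences without justification. Behind this step lies a basic question: which operators are limits of linearizations of (1.1)?

This question was answered by Christof, Clason, Meyer and Walther [4] for $-\Delta y+\max(0,y)=u$, and by Rauls and Wachsmuth [17] for the obstacle problem, where capacitary measures appear. Clason, Nhu and Rösch [6] treat nonsmooth coefficients depending on $y$, and use the fact that $\nabla y$ vanishes a.e. on level sets. For nonsmoothness in the gradient, Herzog, Meyer and Wachsmuth [11] obtained several kinds of stationarity conditions in static plasticity. We know of no earlier description of the generalized derivative for (1.1).

Let $Z_i=\{x:\nabla y_{x_i}(x)=0\}$. Let $\mathcal A(u)$ be the class of diagonal matrix fields whose $i$-th entry equals $\dot a_i(y_{x_i})$ outside $Z_i$ and belongs to $\partial a_i(y_{x_i})$ on $Z_i$. Under (1.2) we prove the following.

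1) The generalized derivative of $\Theta$ at $u$ consists exactly of the solution operators of $-\operatorname{div}(B\nabla z)=h$ with $B$ in the G-closure of $\mathcal A(u)$ (Theorem 3.5). It is a single operator for generic $u$, even if $\partial a_i(t)=[\eta,M]$ for all $t$. At other controls it can contain nondiagonal $B$, and we say exactly when.

2) For every $\Phi$, local minimizers satisfy an adjoint equation with such a $B$ (Theorem 4.1). For $G\in C^1$ we obtain exact formulas for the limiting and Clarke subdifferentials of $F$.

3) For $\Phi$ as in (1.3), no generalized gradient of $a_i$ is needed (Theorem 4.5). The derivative $\bar p_{x_i}$ vanishes a.e. where $\dot a_i(\bar y_{x_i})$ fails to exist, and

$$\sum_i\big(\dot a_i(\bar y_{x_i})\,\bar p_{x_i}\big)_{x_i}=\bar q .$$

If also $G\in C^1$, then $F$ is strictly differentiable at every Clarke stationary point.

The third result proves (1.4), in a stronger form, for $\Phi=\frac\nu2\|\cdot\|^2$ under our assumptions. We do not claim (1.4) for general $\Phi$. Example 4.7 shows that differentiability at a minimizer can fail if the flux is not separable or if the control cost is shifted.

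## 2. THE STATE EQUATION AND ITS LINEARIZED COEFFICIENTS

We norm $H_0^1$ by $\|\nabla z\|$. Let $\mathcal M$ be the set of measurable symmetric matrix fields with $\eta I\le B\le MI$. For $B\in\mathcal M$ put

$$L_Bz=-\operatorname{div}(B\nabla z),\qquad S_B=L_B^{-1}:H^{-1}\to H^1_0 .$$

We use three known results.

**(K1)** (Marcus and Mizel [13].) Let $w\in H^1_{loc}$ and let $g:\mathbb R\to\mathbb R$ be Lipschitz. For each null set $E\subset\mathbb R$, $\nabla w=0$ a.e. on $w^{-1}(E)$. Moreover $\nabla g(w)=\dot g(w)\nabla w$, the product being zero where $\nabla w=0$. The map $w\mapsto g(w)$ is continuous in $H^1_{loc}$.

**(K2)** (Meyers [14], and Gröger [10] for Lipschitz domains.) There are $r>2$ and $C$ such that $\|\nabla S_Bh\|_{L^r}\le C\|h\|$ for all $B\in\mathcal M$. Subtracting the equations for $S_Ah$ and $S_Bh$ then gives

$$\|S_A-S_B\|_{\mathcal L(L^2,H_0^1)}\le C\|A-B\|_{L^s},\qquad \tfrac1s=\tfrac12-\tfrac1r. \tag{2.1}$$

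The right side tends to zero whenever $A-B\to0$ in measure.

**(K3)** (Spagnolo [18], Murat and Tartar [16]; see [1, Chapter 1].) Each sequence $B_k\in\mathcal M$ has a subsequence which *G-converges* to some $B\in\mathcal M$. This means that $S_{B_k}h\rightharpoonup S_Bh$ in $H_0^1$ for all $h\in H^{-1}$. Then also $B_k\nabla S_{B_k}h\rightharpoonup B\nabla S_Bh$ in $L^2$. Inequalities $B'\le B_k\le B''$ with fixed $B',B''\in\mathcal M$ pass to the limit. The map $B\mapsto S_B$ is injective.

By Rellich's theorem, G-convergence is the same as convergence of $S_{B_k}$ in the norm of $\mathcal L(L^2)$. So it makes $\mathcal M$ a compact metric space.

Recall that $\partial a_i(t)$ is the interval with endpoints

$$\lim_{\delta\to0}\operatorname*{ess\,inf}_{|s-t|<\delta}\dot a_i(s),\qquad \lim_{\delta\to0}\operatorname*{ess\,sup}_{|s-t|<\delta}\dot a_i(s). \tag{2.2}$$

Fix $0\le\rho\in C_c^\infty(-1,1)$ with integral one. Put $a_i^\epsilon(t)=\int a_i(t-\epsilon\tau)\rho(\tau)\,d\tau$, so that $a_i^0=a_i$. These functions satisfy (1.2) and $|a_i^\epsilon-a_i|\le M\epsilon$. For $\epsilon>0$ we have $|\ddot a_i^\epsilon|\le C/\epsilon$, and $\dot a_i^\epsilon\to\dot a_i$ a.e. as $\epsilon\to0$.

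Let $N(y)$ be the left side of (1.1). The operator $N:H_0^1\to H^{-1}$ is $M$-Lipschitz and $\eta$-strongly monotone, and $\Theta=N^{-1}$. Let $\Theta_\epsilon$ be the solution map for the $a_i^\epsilon$. Strong monotonicity gives

$$\|\Theta_\epsilon(v)-\Theta(u)\|_{H_0^1}\le C(\|v-u\|_{H^{-1}}+\epsilon). \tag{2.3}$$

The difference quotients of $\Theta_\epsilon(u)$ in $x$ solve linear equations with diagonal coefficients in $[\eta,M]$. Caccioppoli's inequality therefore gives the usual interior estimate, uniformly in $\epsilon\ge0$:

$$\|\Theta_\epsilon(u)\|_{H^2(\omega)}\le C_\omega\|u\|,\qquad\omega\Subset\Omega. \tag{2.4}$$

**DEFINITION 2.1.** For $u\in L^2$ and $y=\Theta(u)$, put $Z_i(u)=\{\nabla y_{x_i}=0\}$ and

$$K_i(x)=[k_i^-(x),k_i^+(x)]=\begin{cases}\{\dot a_i(y_{x_i}(x))\},&x\notin Z_i(u),\\ \partial a_i(y_{x_i}(x)),&x\in Z_i(u).\end{cases}$$

By (K1) the derivative in the first line exists a.e. Let $\mathcal A(u)$ be the set of measurable fields $\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with $\alpha_i(x)\in K_i(x)$ a.e. Let $\mathcal G(u)$ be its closure under G-convergence.

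We write $\mathcal A_\epsilon(u)$ for the class formed in the same way from $a_i^\epsilon$ and $\Theta_\epsilon(u)$. It has one element when $\epsilon>0$.

**LEMMA 2.2.** Let $u\in L^2$, $\epsilon\ge0$, $y=\Theta_\epsilon(u)$ and $A\in\mathcal A_\epsilon(u)$. Then:

1) For $j=1,\dots,n$, in the sense of distributions,
$$-\operatorname{div}(A\nabla y_{x_j})=u_{x_j}. \tag{2.5}$$

2) If $\epsilon>0$, then $\Theta_\epsilon:L^2\to H_0^1$ is Fréchet differentiable at $u$ with derivative $S_A$.

3) Let $\epsilon=0$. If $\phi_k\to0$ in $H^2$, with supports in a fixed compact subset of $\Omega$, then $N(y+\phi_k)\to u$ in $L^2$.

**PROOF.** By (K1), $(a_i^\epsilon(y_{x_i}))_{x_j}=\alpha_iy_{x_ix_j}$. Differentiating the state equation gives 1).

The increment $z=\Theta_\epsilon(u+h)-y$ equals $S_{A_h}h$, where $A_h$ is diagonal with entries $\int_0^1\dot a_i^\epsilon(y_{x_i}+sz_{x_i})\,ds$. Since $\|A_h-A\|\le C\epsilon^{-1}\|h\|$, 2) follows from (2.1).

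Part 3) follows from the continuity statement in (K1). ∎

The $\dot a_i$ are merely measurable. The next theorem shows that the linearized coefficients nevertheless depend continuously on the control outside the sets $Z_i$. It rests on the separable form of (1.1). In the product $A\nabla^2y$, the coefficient $\dot a_i(y_{x_i})$ multiplies only the gradient of its own argument.

**THEOREM 2.3.** Let $u_k\to u$ in $L^2$ and $0\le\epsilon_k\to0$. Put $y^k=\Theta_{\epsilon_k}(u_k)$ and $y=\Theta(u)$, and let $A_k\in\mathcal A_{\epsilon_k}(u_k)$. Then $y^k\to y$ strongly in $H^2_{loc}$, and there are $\tilde A_k\in\mathcal A(u)$ such that

$$A_k-\tilde A_k\to0\quad\text{in measure}.$$

In particular, the $i$-th entry of $A_k$ converges in measure to $\dot a_i(y_{x_i})$ on $\Omega\setminus Z_i(u)$.

**PROOF.** By (2.3) and (2.4), $y^k\to y$ in $H_0^1$ and $y^k$ is bounded in $H^2_{loc}$. Fix $A\in\mathcal A(u)$ and put

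$$\delta_k=\|\nabla(y^k-y)\|^{1/2}+\tfrac1k,\qquad \hat A_k=\operatorname{diag}\big(\dot a_i^{\delta_k}(y^k_{x_i})\big).$$

**STEP 1.** *$(\hat A_k-A)\nabla^2y\to0$ in $L^2_{loc}$.*

We have
$$\|\dot a_i^{\delta_k}(y^k_{x_i})-\dot a_i^{\delta_k}(y_{x_i})\|\le C\delta_k^{-1}\|\nabla(y^k-y)\|\le C\delta_k .$$
By (K1), $\dot a_i^{\delta_k}(y_{x_i})\to\dot a_i(y_{x_i})$ a.e. outside $Z_i(u)$. So the $i$-th entry of $\hat A_k-A$ is bounded and tends to zero in measure outside $Z_i(u)$. On $Z_i(u)$ the $i$-th row of $\nabla^2y$ vanishes. The claim follows by dominated convergence.

**STEP 2.** *$(A_k-\hat A_k)\nabla^2y^k\to0$ in $L^2_{loc}$.*

Fix $i$ and put
$$w_k=y^k_{x_i},\qquad \gamma_k=|\dot a_i^{\epsilon_k}-\dot a_i^{\delta_k}|^2,\qquad g_k(t)=\int_0^t\gamma_k(s)\,ds .$$
The squared length of the $i$-th row of $(A_k-\hat A_k)\nabla^2y^k$ is $\gamma_k(w_k)|\nabla w_k|^2$.

The $g_k$ are $M^2$-Lipschitz and tend to zero pointwise, and $w_k$ converges in $L^2$. Hence $g_k(w_k)\to0$ in $L^2$. For $0\le\zeta\in C_c^\infty(\Omega)$, the functions $\phi_k=\zeta g_k(w_k)$ are bounded in $H_0^1$, so $\phi_k\rightharpoonup0$ in $H_0^1$. Testing (2.5) for $w_k$ with $\phi_k$ gives

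$$\eta\int_\Omega\zeta\,\gamma_k(w_k)|\nabla w_k|^2dx\le-\int_\Omega u_k(\phi_k)_{x_i}\,dx-\int_\Omega g_k(w_k)\,A_k\nabla w_k\cdot\nabla\zeta\,dx .$$

The first term on the right tends to zero because $u_k$ converges strongly. The second tends to zero because $g_k(w_k)\to0$ in $L^2$.

**STEP 3.** *Conclusion.*

By (2.5), $v_k=y^k_{x_j}-y_{x_j}$ solves $-\operatorname{div}(\hat A_k\nabla v_k)=\operatorname{div}f_k$, where
$$f_k=(u_k-u)e_j+(A_k-\hat A_k)\nabla y^k_{x_j}+(\hat A_k-A)\nabla y_{x_j}.$$
Steps 1 and 2 show that $f_k\to0$ in $L^2_{loc}$. Since $v_k\to0$ in $L^2$, Caccioppoli's inequality gives $y^k\to y$ in $H^2_{loc}$.

Using Steps 1 and 2 again, we get $(A_k-A)\nabla^2y\to0$ in $L^2_{loc}$. Thus the $i$-th entry $\alpha_{k,i}$ of $A_k$ converges in measure to $\dot a_i(y_{x_i})$ outside $Z_i(u)$.

On $Z_i(u)$ we use that $\alpha_{k,i}\in\partial a_i^{\epsilon_k}(y^k_{x_i})$ and that $y^k_{x_i}\to y_{x_i}$ in measure. By (2.2), $\operatorname{dist}(\alpha_{k,i},\partial a_i(y_{x_i}))\to0$ in measure. We may therefore take as entries of $\tilde A_k$ the projections of $\alpha_{k,i}(x)$ onto $K_i(x)$. ∎

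**COROLLARY 2.4.** In Theorem 2.3, every G-limit of a subsequence of $A_k$ belongs to $\mathcal G(u)$. The same holds for any sequence $B_k\in\mathcal G(u_k)$.

**PROOF.** By (2.1), $A_k$ and $\tilde A_k$ have the same G-limits. For the second assertion choose $A_k\in\mathcal A(u_k)$ with $\|S_{A_k}-S_{B_k}\|_{\mathcal L(L^2)}\le1/k$. ∎

## 3. THE GENERALIZED DERIVATIVE OF Θ

We use the "strong-weak" Bouligand differential of [4] and [17].

**DEFINITION 3.1.** The generalized derivative $\partial_B\Theta(u)$ is the set of $T\in\mathcal L(L^2,H_0^1)$ with the following property. There are $u_k\to u$ in $L^2$ such that $\Theta:L^2\to H_0^1$ is Gâteaux differentiable at each $u_k$, and $\Theta'(u_k)h\rightharpoonup Th$ in $H_0^1$ for all $h\in L^2$.

A map $\Psi$ is *strictly differentiable* at $u$, with derivative $T$, if $\Psi(v)-\Psi(v')-T(v-v')=o(\|v-v'\|)$ as $v,v'\to u$. We call a control $u$ *regular* if all $Z_i(u)$ are null sets. In that case we write $A(u)$ for the only element of $\mathcal A(u)$.

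### 3.1 THE POINTS OF DIFFERENTIABILITY

**THEOREM 3.2.** If $\mathcal A(u)=\{A\}$, then $\Theta:L^2\to H_0^1$ is strictly differentiable at $u$ with derivative $S_A$. This applies to all regular controls, and these form a dense $G_\delta$ subset of $L^2$.

**PROOF.** Let $\kappa>0$. By Lemma 2.2, Theorem 2.3 and (2.1), there is $\delta>0$ such that
$$\|\Theta_\epsilon'(v)-S_A\|_{\mathcal L(L^2,H_0^1)}\le\kappa\qquad\text{for }\|v-u\|<\delta,\quad 0<\epsilon<\delta .$$
So $\Theta_\epsilon-S_A$ is $\kappa$-Lipschitz on this ball. Letting $\epsilon\to0$ proves the first assertion.

Let $R_m=\{u:\sum_i|Z_i(u)|<1/m\}$. The $H^2_{loc}$ convergence in Theorem 2.3 makes $|Z_i(u)|$ upper semicontinuous in $u$. Hence $R_m$ is open.

To prove density, take $u\in L^2$ with state $y$. Choose $\omega\Subset\Omega$ with $n|\Omega\setminus\omega|<1/m$, and $\psi\in C_c^\infty(\Omega)$ equal to $|x|^2/2$ on $\omega$. By Lemma 2.2, $u_t=N(y+t\psi)\to u$ in $L^2$ as $t\to0$. For each $i$ the sets
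$$Z_i(u_t)\cap\omega=\{x\in\omega:\nabla y_{x_i}=-te_i\}$$
are disjoint for different $t$. So $u_t\in R_m$ for all but countably many $t$. Baire's theorem now applies to $\bigcap_mR_m$, which is the set of regular controls. ∎

Definition 3.1 also admits points of differentiability which are not regular. The next lemma deals with them.

**LEMMA 3.3.** If $\Theta:L^2\to H_0^1$ has a Gâteaux derivative $T$ at $u$, then $T=S_A$ for some $A\in\mathcal A(u)$.

**PROOF.** Let $y=\Theta(u)$ and $N_t(z)=t^{-1}(N(y+tz)-N(y))$ for $t>0$. These operators are $M$-Lipschitz and $\eta$-strongly monotone. By assumption $N_t^{-1}h\to Th$ in $H_0^1$ for $h\in L^2$. By density, $T$ and this convergence extend to $H^{-1}$. Moreover
$$\langle h,Th\rangle\ge\eta M^{-2}\|h\|^2_{H^{-1}},$$
so $T$ has a bounded inverse $L:H_0^1\to H^{-1}$. For $z=Th$ we obtain
$$\|N_t(z)-Lz\|_{H^{-1}}\le M\|Th-N_t^{-1}h\|_{H_0^1}\to0 .$$

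Let $z\in C_c^\infty(\Omega)$ and $\xi\in\mathbb R^n$. Choose $\phi\in C_c^\infty(\Omega)$ with $\nabla\phi=-\xi$ on the support of $z$. Since $L$ is linear, $N_t(z+\phi)-N_t(\phi)\to Lz$. That is,

$$-\sum_i\Big(\frac{a_i(y_{x_i}+tz_{x_i}-t\xi_i)-a_i(y_{x_i}-t\xi_i)}{t}\Big)_{x_i}\to Lz\quad\text{in }H^{-1}.$$

The left side is bounded in $H^{-1}$ by $M\|\nabla z\|$. Integrating against $\prod_i\rho(\xi_i)\,d\xi$ therefore gives

$$-\sum_i\Big(\frac{a_i^t(y_{x_i}+tz_{x_i})-a_i^t(y_{x_i})}{t}\Big)_{x_i}\to Lz .$$

The quotient differs from $\dot a_i^t(y_{x_i})z_{x_i}$ by at most $C|z_{x_i}|^2$.

Along a sequence $t\to0$, the fields $\operatorname{diag}(\dot a_i^t(y_{x_i}))$ converge weakly-$*$ in $L^\infty$ to some $A$. By (K1) and (2.2), the distances of their entries from the intervals $K_i(x)$ tend to zero a.e. Hence $A\in\mathcal A(u)$, and
$$\|L_Az-Lz\|_{H^{-1}}\le C\|\nabla z\|_{L^4}^2 .$$
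Replace $z$ by $\lambda z$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $L=L_A$. ∎

### 3.2 THE FORMULA FOR THE GENERALIZED DERIVATIVE

We need the classical lamination formula (see [1]). Since our two phases are only measurable, we include its verification.

**LEMMA 3.4.** Let $A^\pm=\bar A\pm H\in\mathcal M$. Let $e$ be a unit vector and $s_k(x)=\operatorname{sign}\sin(k\,e\cdot x)$. Then $A_k=\bar A+s_kH$ G-converges to

$$B=\bar A-\frac{He\otimes He}{e\cdot\bar Ae}. \tag{3.1}$$

**PROOF.** We have $B\xi\cdot\xi=\min_{\lambda\in\mathbb R}\frac12\sum_\pm A^\pm(\xi\pm\lambda e)\cdot(\xi\pm\lambda e)$, so $B\in\mathcal M$. For $z\in H_0^1$ put
$$\psi=-\frac{e\cdot H\nabla z}{e\cdot\bar Ae},\qquad f=H\nabla z+\psi\bar Ae .$$
Then $f\cdot e=0$ and $A_k(\nabla z+s_k\psi e)=B\nabla z+s_kf$.

We claim that $\operatorname{div}(s_kf)\to0$ in $H^{-1}$, and that there are $\phi_k\rightharpoonup0$ in $H_0^1$ with $\nabla\phi_k-s_k\psi e\to0$ in $L^2$. By density it suffices to check this for arbitrary $f,\psi\in C_c^\infty$ with $f\cdot e=0$. In that case $\operatorname{div}(s_kf)=s_k\operatorname{div}f\rightharpoonup0$ in $L^2$. We can take $\phi_k=k^{-1}\sigma(k\,e\cdot x)\psi$, where $\sigma$ is a periodic primitive of $\operatorname{sign}\sin$.

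Thus $L_{A_k}(z+\phi_k)\to L_Bz$ in $H^{-1}$, which gives $S_{A_k}L_Bz\rightharpoonup z$. ∎

**THEOREM 3.5.** Assume (1.2). For every $u\in L^2$,

$$\partial_B\Theta(u)=\{S_B:\ B\in\mathcal G(u)\}. \tag{3.2}$$

Every element is a limit of derivatives at regular controls.

**PROOF.** The inclusion "$\subset$" follows from Lemma 3.3, (K3) and Corollary 2.4.

Let $\mathcal S$ be the set of G-limits of sequences $A(u_k)$ with $u_k$ regular and $u_k\to u$. It is closed under G-convergence, so it suffices to prove $\mathcal A(u)\subset\mathcal S$. We write $y=\Theta(u)$ and $Z_i=Z_i(u)$. In the first two steps, $A=\operatorname{diag}(\alpha_i)$ is a field with $\alpha_i(x)\in\{k_i^-(x),k_i^+(x)\}$ a.e.

**STEP 1.** *A local modification of the state.*

Fix $0<\kappa<1$. Almost every $x_0\in\Omega$ is a Lebesgue point of $A$ and of the characteristic functions of the $Z_i$, and an $L^2$-Lebesgue point of $\nabla^2y$. At almost every $x_0$, $\nabla y$ is also differentiable in the $L^2$ sense [7, Section 6.1]. Take such a point.

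Let $U$ be the ball with centre $x_0$ and small radius $r$. Let $P$ be the quadratic polynomial with
$$\nabla P=\nabla y(x_0)+\nabla^2y(x_0)(x-x_0),\qquad\int_U(y-P)\,dx=0 .$$
Using Poincaré's inequality for $l=0$, we have
$$\int_U|\nabla^l(y-P)|^2dx=o(r^{n+4-2l}),\qquad l=0,1,2 .$$
Let $\zeta\in C_c^\infty(U)$ equal one on the concentric ball $U'$ of radius $(1-\kappa)r$, with $|\nabla^l\zeta|\le C(\kappa r)^{-l}$. Then $\|\zeta(P-y)\|_{H^2}^2=o(|U|)$ as $r\to0$.

Let $I=\{i:x_0\in Z_i\}$. For $i\in I$, the function $P_{x_i}$ is the constant $y_{x_i}(x_0)$. By (2.2) there are Lebesgue points $c_i$ of $\dot a_i$, arbitrarily close to this constant, with $|\dot a_i(c_i)-\alpha_i(x_0)|\le\kappa$. For $\tau>0$ put

$$Q=\sum_{i\in I}\Big[(c_i-y_{x_i}(x_0))(x-x_0)_i+\frac\tau2(x-x_0)_i^2\Big],\qquad\phi=\zeta(P+Q-y).$$

For $i\in I$ we have $(y+\phi)_{x_i}=c_i+\tau(x-x_0)_i$ on $U'$. Also $\dot a_i(c_i+\tau(x-x_0)_i)\to\dot a_i(c_i)$ in $L^1(U)$ as $\tau\to0$.

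Take any sufficiently small $r$, then choose the $c_i$, and then $\tau$. In this way we obtain $\|\phi\|_{H^2}^2\le\kappa|U|$ and, for every $i$,

$$\nabla(y+\phi)_{x_i}\ne0,\qquad|\dot a_i((y+\phi)_{x_i})-\alpha_i|\le3\kappa \tag{3.3}$$

on $Z_i\cap U$ outside a set of measure at most $(n+2)\kappa|U|$. Indeed, if $i\notin I$ then $|Z_i\cap U|\le\kappa|U|$. If $i\in I$ we discard $U\setminus U'$, the set where $|\alpha_i-\alpha_i(x_0)|>\kappa$, and the set where $|\dot a_i(c_i+\tau(x-x_0)_i)-\dot a_i(c_i)|>\kappa$.

**STEP 2.** *The field $A$ belongs to $\mathcal S$.*

Let $\omega\Subset\Omega$ be open. By Vitali's covering theorem, finitely many disjoint balls of Step 1, contained in $\omega$, cover $\omega$ up to measure $\kappa$. Now let $\phi$ be the sum of the corresponding functions, so that $\|\phi\|_{H^2}^2\le\kappa|\Omega|$. By Lemma 2.2, $N(y+\phi)\to u$ in $L^2$ as $\kappa\to0$ with $\omega$ fixed.

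Choosing first $\omega$ and then $\kappa$, we obtain controls $v_k=N(y+\phi_k)$ with $\|v_k-u\|<1/k$. For them (3.3) holds, with $3\kappa<1/k$, on $Z_i$ outside a set of measure less than $1/k$.

The points where (3.3) holds lie outside $Z_i(v_k)$. Regular controls are dense, so Theorem 2.3, applied at $v_k$, gives a regular $u_k$ with $\|u_k-v_k\|<1/k$ and the following property. For every $i$, the $i$-th entry of $A(u_k)$ is within $2/k$ of $\alpha_i$ on $Z_i$, outside a set of measure less than $2/k$.

Outside $Z_i$ this entry converges to $\alpha_i$ in measure, by Theorem 2.3 applied at $u$. Hence $A(u_k)\to A$ in measure on $\Omega$, and $A\in\mathcal S$ by (2.1).

**STEP 3.** *The general element of $\mathcal A(u)$.*

Every element of $\mathcal A(u)$ has the form
$$A^\theta=\operatorname{diag}\Big(\Big(\frac{\theta_i}{k_i^+}+\frac{1-\theta_i}{k_i^-}\Big)^{-1}\Big),\qquad\theta:\Omega\to[0,1]^n\ \text{ measurable}.$$
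We show by induction on $m_1+\dots+m_n$ that $A^\theta\in\mathcal S$ whenever each $\theta_i$ takes values in $2^{-m_i}\mathbb Z$. Step 2 is the case where all $m_i=0$.

If $m_j>0$, round $\theta_j$ up and down to $2^{1-m_j}\mathbb Z$. This gives $\theta=(\theta^++\theta^-)/2$, where $\theta^\pm$ differ only in the $j$-th component. Apply Lemma 3.4 with $A^\pm=A^{\theta^\pm}$ and $e=e_j$. The fields $A_k$ of that lemma lie in $\mathcal S$ by the induction hypothesis. Their limit (3.1) is diagonal, and its $j$-th entry is the harmonic mean of those of $A^\pm$. So the limit is $A^\theta$, and $A^\theta\in\mathcal S$.

Uniform approximation of a general $\theta$, together with (2.1), finishes the proof. ∎

**COROLLARY 3.6.** Let $E_i=\{x\in Z_i(u):\partial a_i(y_{x_i}(x))\text{ is not a single point}\}$. Then:

1) $\Theta:L^2\to H_0^1$ is strictly differentiable at $u$ if and only if all $E_i$ are null sets.

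2) If $|E_i\cap E_j|=0$ for all $i\ne j$, then $\mathcal G(u)=\mathcal A(u)$. Otherwise $\mathcal G(u)$ contains a field which is not diagonal.

**PROOF.** The $E_i$ are null exactly when $\mathcal A(u)$ has one element, and then Theorem 3.2 applies. Conversely, strict differentiability makes $\partial_B\Theta(u)$ a single operator. By (3.2), $\mathcal A(u)$ then has one element. This proves 1).

Outside $E_i$, all fields in $\mathcal A(u)$ have the same $i$-th entry $\alpha_i$. For $B\in\mathcal G(u)$, the convergence of fluxes in (K3) gives $e_i\cdot B\nabla z=\alpha_iz_{x_i}$ outside $E_i$, for all $z\in H_0^1$. Hence $Be_i=\alpha_ie_i$ there. If the $E_i$ are disjoint up to null sets, the symmetric field $B$ is therefore diagonal. Since $\operatorname{diag}(k_i^-)\le B\le\operatorname{diag}(k_i^+)$, it lies in $\mathcal A(u)$.

If $|E_i\cap E_j|>0$, use Lemma 3.4 with $A^\pm=\operatorname{diag}(k_1^\pm,\dots,k_n^\pm)$ and $e=(e_i+e_j)/\sqrt2$. The limit has $B_{ij}<0$ on $E_i\cap E_j$. ∎

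For instance, let $n=2$ and $a_1(t)=a_2(t)=2t+|t|$. Then $\partial_B\Theta(0)$ contains $S_B$ with $B=\frac14\begin{pmatrix}7&-1\\-1&7\end{pmatrix}$, although every Gâteaux derivative of $\Theta:L^2\to H_0^1$ has diagonal coefficients.

## 4. NECESSARY CONDITIONS FOR (ocp)

### 4.1 THE SMOOTHED PROBLEM AND ITS LIMIT

We first allow an arbitrary $\Phi$. The approximation is the adapted penalization of [2], which is also used in [9].

**THEOREM 4.1.** Let $\bar u$ be a local minimizer of $(ocp)$ with $\Phi(\bar u)<\infty$, and let $\bar y=\Theta(\bar u)$. Then there are $B\in\mathcal G(\bar u)$, $\bar p\in H_0^1$ and $\bar q\in L^2$ such that

$$\operatorname{div}(B\nabla\bar p)=\bar q,\qquad\bar p\in\partial\Phi(\bar u),\qquad\bar q\in\partial G(\bar y). \tag{4.1}$$

**PROOF.** Take a small closed ball $V$ around $\bar u$ on which $\bar u$ is minimal. By (2.3), $|G\circ\Theta_\epsilon-F|\le C\epsilon$ on $V$ for small $\epsilon$. The embedding $L^2\subset H^{-1}$ is compact, so
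$$G(\Theta_\epsilon(u))+\Phi(u)+\tfrac12\|u-\bar u\|^2$$
has a minimizer $u_\epsilon$ on $V$. Comparison with $\bar u$ gives $\|u_\epsilon-\bar u\|^2\le4C\epsilon$. In particular, $u_\epsilon$ is an interior point of $V$ for small $\epsilon$.

Let $y_\epsilon=\Theta_\epsilon(u_\epsilon)$ and $\mathcal A_\epsilon(u_\epsilon)=\{A_\epsilon\}$. Compare $u_\epsilon$ with $u_\epsilon+t(v-u_\epsilon)$ and let $t\downarrow0$. By Lemma 2.2, for all $v\in L^2$,

$$\max_{q\in\partial G(y_\epsilon)}\big(q,S_{A_\epsilon}(v-u_\epsilon)\big)+\Phi(v)-\Phi(u_\epsilon)+(u_\epsilon-\bar u,v-u_\epsilon)\ge0 .$$

The left side is convex in $v$ and vanishes at $v=u_\epsilon$. Its first term is continuous, and $S_{A_\epsilon}$ is self-adjoint on $L^2$. The convex sum rule gives $q_\epsilon\in\partial G(y_\epsilon)$ with
$$-S_{A_\epsilon}q_\epsilon-(u_\epsilon-\bar u)\in\partial\Phi(u_\epsilon).$$

Along a sequence $\epsilon\to0$ we have $q_\epsilon\rightharpoonup\bar q\in\partial G(\bar y)$ by [5, Proposition 2.1.5]. By Corollary 2.4 we may assume that $A_\epsilon$ G-converges to some $B\in\mathcal G(\bar u)$. Then $-S_{A_\epsilon}q_\epsilon\to\bar p:=-S_B\bar q$ in $L^2$, and so $\bar p\in\partial\Phi(\bar u)$. ∎

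Let $\partial_LF(u)$ be the limiting subdifferential, that is, the set of weak limits of Fréchet subgradients of $F$ at points $u_k\to u$.

**COROLLARY 4.2.** Let $G\in C^1(L^2)$, $u\in L^2$ and $q=G'(\Theta(u))$. Then

$$\partial_LF(u)=\{S_Bq:B\in\mathcal G(u)\},\qquad\partial F(u)=\overline{\operatorname{conv}}\,\{S_Aq:A\in\mathcal A(u)\}. \tag{4.2}$$

Moreover, if $u_k\to u$ and $\ell_k\in\partial_LF(u_k)$, then a subsequence of $\ell_k$ converges in norm to an element of $\partial_LF(u)$.

**PROOF.** Denote the compact set $\{S_Bq:B\in\mathcal G(u)\}$ by $\mathcal P(u)$. By (K3) and Corollary 2.4, the last assertion holds with $\mathcal P$ in place of $\partial_LF$.

Let $\ell$ be a Fréchet subgradient of $F$ at $v$, and let $\delta>0$. Then $v$ is a local minimizer of $F-(\ell,\cdot)+\delta\|\cdot-v\|$. Theorem 4.1 gives $\operatorname{dist}(\ell,\mathcal P(v))\le\delta$. Hence $\ell\in\mathcal P(v)$, and so $\partial_LF(u)\subset\mathcal P(u)$.

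Conversely, by Theorems 3.2 and 3.5, each element of $\mathcal P(u)$ is a limit of Fréchet derivatives of $F$ at regular controls $u_k\to u$. Finally, $\partial F(u)=\overline{\operatorname{conv}}\,\partial_LF(u)$ by [15, Theorem 3.57]. ∎

### 4.2 THE ADJOINT STATE ON THE SETS $Z_i$

The next lemma is immediate for smooth coefficients, but we need it for measurable ones. Its iteration at a density point is of the kind used by de Figueiredo and Gossez [8]. Lou [12] proved a related statement for the $p$-Laplacian.

**LEMMA 4.3.** Let $B\in\mathcal M$, $w\in H^1_{loc}$ and $f\in L^2_{loc}$ satisfy $-\operatorname{div}(B\nabla w)=f$. Then $f=0$ a.e. on $Z=\{\nabla w=0\}$.

**PROOF.** Let $x_0$ be a density point of $Z$ and a Lebesgue point of $f$ and of $f^2$. Let $U_r$ be the ball of radius $r$ around $x_0$, and let $\langle\cdot\rangle_r$ denote the mean over $U_r$. Put
$$m(r)=\langle|\nabla w|^2\rangle_r^{1/2},\qquad\vartheta(r)=\frac{|U_r\setminus Z|}{|U_r|},\qquad s=\frac{2n}{n+2}.$$
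Then $\vartheta(r)\to0$ as $r\to0$. The inequalities of Caccioppoli, Sobolev-Poincaré and Hölder give, for small $r$,

$$\begin{aligned}m(r/2)&\le\frac Cr\big\langle|w-\langle w\rangle_r|^2\big\rangle_r^{1/2}+Cr\langle f^2\rangle_r^{1/2}\\&\le C\langle|\nabla w|^s\rangle_r^{1/s}+Cr\ \le\ C\vartheta(r)^{1/n}m(r)+Cr .\end{aligned}$$

Choose $r_0$ so that $C\vartheta(r)^{1/n}\le\frac14$ for $r\le r_0$, and put $r_j=2^{-j}r_0$. Then
$$\frac{m(r_{j+1})}{r_{j+1}}\le\frac12\,\frac{m(r_j)}{r_j}+2C,$$
so $m(r_j)/r_j$ is bounded.

Let $\chi$ be a smooth function supported in the unit ball, with integral one. Testing the equation with $r_j^{-n}\chi((x-x_0)/r_j)$ gives

$$\Big|r_j^{-n}\int f\,\chi\Big(\frac{x-x_0}{r_j}\Big)dx\Big|\le\frac C{r_j}\langle|\nabla w|\rangle_{r_j}\le C\vartheta(r_j)^{1/2}\,\frac{m(r_j)}{r_j}\to0 .$$

Hence $f(x_0)=0$. ∎

**LEMMA 4.4.** Let $\Phi$ be as in (1.3). Let $u\in L^2$, $y=\Theta(u)$ and $p\in H_0^1\cap\partial\Phi(u)$. Then

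$$p_{x_i}=0\quad\text{a.e. on }Z_i(u),\qquad i=1,\dots,n. \tag{4.3}$$

In particular, at almost every $x$, either $p_{x_i}(x)=0$ or $a_i$ is differentiable at $y_{x_i}(x)$. Reading $\dot a_i(y_{x_i})p_{x_i}$ as zero where $p_{x_i}=0$, we have

$$\operatorname{div}(B\nabla p)=\sum_i\big(\dot a_i(y_{x_i})p_{x_i}\big)_{x_i}\qquad\text{for every }B\in\mathcal G(u). \tag{4.4}$$

**PROOF.** The relation $p\in\partial\Phi(u)$ means that $u=\max(u_a,\min(p/\nu,u_b))$. So $u\in H^1$. Lemma 4.3, applied to (2.5) with $w=y_{x_i}$, gives $u_{x_i}=0$ a.e. on $Z_i(u)$.

Almost everywhere on $\{u=u_a\}$ we have $u_{x_i}=(u_a)_{x_i}\ne0$, and similarly on $\{u=u_b\}$. Hence $u_a<u<u_b$ a.e. on $Z_i(u)$. Thus $p=\nu u$ a.e. on $Z_i(u)$, and so $p_{x_i}=\nu u_{x_i}=0$ a.e. there. This is (4.3), and the next assertion follows from (K1).

Denote the right side of (4.4) by $\Lambda\in H^{-1}$. By (4.3), $S_A\Lambda=-p$ for every $A\in\mathcal A(u)$. This identity passes to G-limits, which proves (4.4). ∎

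### 4.3 THE CLASSICAL EULER-LAGRANGE EQUATION

**THEOREM 4.5.** Assume (1.2). Let $G$ be locally Lipschitz and let $\Phi$ be as in (1.3), with the condition on the bounds stated there. Let $\bar u\in L^2$ satisfy the bounds, and let $\bar y=\Theta(\bar u)$.

1) If $\bar u$ is a local minimizer of $(ocp)$, then there are $\bar p\in H_0^1$ and $\bar q\in\partial G(\bar y)$ such that

$$\sum_{i=1}^n\big(\dot a_i(\bar y_{x_i})\,\bar p_{x_i}\big)_{x_i}=\bar q\quad\text{in }\Omega, \tag{4.5a}$$

$$\bar u=\max\big(u_a,\min(\bar p/\nu,u_b)\big). \tag{4.5b}$$

Here $\bar p_{x_i}=0$ a.e. where $\dot a_i(\bar y_{x_i})$ does not exist, and the product is zero there.

2) If $G\in C^1(L^2)$, the following are equivalent:

(a) $\bar u$ is Clarke stationary, that is, $0\in\partial F(\bar u)+\partial\Phi(\bar u)$;

(b) system (4.5) has a solution $\bar p\in H_0^1$ with $\bar q=G'(\bar y)$;

(c) $F$ is strictly differentiable at $\bar u$ and $-F'(\bar u)\in\partial\Phi(\bar u)$.

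In that case $\bar p=-F'(\bar u)$, so the adjoint state is unique.

**PROOF.** Part 1) follows from Theorem 4.1 and Lemma 4.4. For part 2), put $\bar q=G'(\bar y)$.

(a) ⇒ (b). Take $\bar p\in\partial\Phi(\bar u)$ with $-\bar p\in\partial F(\bar u)$. By (4.2), $-\bar p$ is an $L^2$-limit of convex combinations of the functions $S_A\bar q$, $A\in\mathcal A(\bar u)$. These are bounded in $H_0^1$. So $\bar p\in H_0^1$, and the convergence is also weak in $H_0^1$.

Lemma 4.4 now applies. Let $\Lambda$ be the left side of (4.5a) and put $g=\bar q-\Lambda$. For every $A\in\mathcal A(\bar u)$ we have $S_A\bar q+\bar p=S_Ag$. Therefore

$$\langle g,S_A\bar q+\bar p\rangle=\langle g,S_Ag\rangle\ge M^{-1}\|g\|_{H^{-1}}^2 .$$

Taking the convex combinations and passing to the limit gives $g=0$.

(b) ⇒ (c). By (4.4), $S_B\bar q=-\bar p$ for all $B\in\mathcal G(\bar u)$. So $\partial_LF(\bar u)=\{-\bar p\}$. By Corollary 4.2,
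$$\sup\{\|\ell+\bar p\|:\ \ell\in\partial F(v),\ \|v-\bar u\|<\delta\}\to0\qquad\text{as }\delta\to0 .$$
By Lebourg's mean value theorem [5, Theorem 2.3.7], the Lipschitz constant of $F+(\bar p,\cdot)$ on this ball tends to zero. This is (c), with $F'(\bar u)=-\bar p$.

(c) ⇒ (a). Strict differentiability gives $\partial F(\bar u)=\{F'(\bar u)\}$. ∎

Smoothing usually yields only a weak form of stationarity in the limit. Here it yields the strongest one, and the adjoint states converge strongly.

**COROLLARY 4.6.** Let $G\in C^1(L^2)$ and let $\Phi$ be as in (1.3). Let $\epsilon_k\downarrow0$, and let $u_k$ be a bounded sequence in $L^2$ with
$$p_k:=-(G\circ\Theta_{\epsilon_k})'(u_k)\in\partial\Phi(u_k).$$
Then, along a subsequence, $u_k\to\bar u$ in $L^2$ and $p_k\to\bar p$ strongly in $H_0^1$. The limit satisfies (4.5) with $\bar q=G'(\Theta(\bar u))$.

**PROOF.** We may assume $u_k\rightharpoonup\bar u$ in $L^2$. By (2.3), $q_k=G'(\Theta_{\epsilon_k}(u_k))\to\bar q$ in $L^2$. We have $p_k=-S_{A_k}q_k$ with $A_k\in\mathcal A_{\epsilon_k}(u_k)$, so we may also assume $p_k\rightharpoonup\bar p$ in $H_0^1$. The projection formula for $u_k$ gives $u_k\to\bar u$ in $L^2$, and it gives (4.5b).

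Let $\Lambda$ be the left side of (4.5a). By Theorem 2.3 and (4.4), $L_{A_k}\bar p\to-\Lambda$ in $H^{-1}$. Hence
$$\eta\|\nabla(p_k-\bar p)\|^2\le\langle-q_k-L_{A_k}\bar p,\ p_k-\bar p\rangle\to0 .$$
Consequently $q_k=-L_{A_k}p_k\to\Lambda$ in $H^{-1}$, which is (4.5a). ∎

**EXAMPLE 4.7.** We show that differentiability at a minimizer can fail for a shifted control cost, and also for a flux which is not separable.

Let $W$ be the half-space $\{\xi_1\le1\}$ or the closed unit ball of $\mathbb R^n$, with outer unit normal $\mathbf n$. Put $b(\xi)=\xi-\operatorname{proj}_W\xi$, and consider

$$-\operatorname{div}(\nabla y+b(\nabla y))=u,\quad y\in H_0^1,\qquad j(u)=\frac\kappa2\|y-y_d\|^2+\frac12\|u-u_d\|^2 .$$

Take $\bar y\in C_c^\infty(\Omega)$ with $\nabla\bar y\in W$, such that $\Sigma=\{\nabla\bar y\in\partial W\}$ has interior points. Take $p\in C_c^\infty(\Omega)$ with $\mathbf n(\nabla\bar y)\cdot\nabla p>0$ on $\Sigma$. Put
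$$\bar u=-\Delta\bar y,\qquad u_d=\bar u-p,\qquad y_d=\bar y-\Delta p/\kappa .$$
With $z=y-\bar y$ and $h=u-\bar u$, the state equation gives $\|\nabla z\|^2\le\|h\|\|z\|$ and

$$j(u)-j(\bar u)=\int_\Omega b(\nabla\bar y+\nabla z)\cdot\nabla p\,dx+\frac\kappa2\|z\|^2+\frac12\|h\|^2 .$$

By compactness, $b(\nabla\bar y+\xi)\cdot\nabla p\ge0$ on $\Omega$ for all small $|\xi|$. Since $|b(\nabla\bar y+\xi)|\le|\xi|$, this expression is at least $-C_0|\xi|^2$ for all $\xi$. So $\bar u$ is a global minimizer when $\kappa\ge C_0^2$.

Now take $z\in C_c^\infty(\operatorname{int}\Sigma)$ with $\mathbf n\cdot\nabla z>0$ somewhere. For small $t>0$, the state $\bar y+tz$ has a control $\bar u+h_t$ with $\|h_t\|=O(t)$, and
$$\lim_{t\downarrow0}\frac{j(\bar u+h_t)-j(\bar u)}t=\int_\Sigma(\mathbf n\cdot\nabla z)^+\,\mathbf n\cdot\nabla p\,dx>0 .$$
Thus $j$ is not Fréchet differentiable at its minimizer. It remains to choose $p$.

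1) For the half-space take $p=\bar y$. The equation has the form (1.1), and the control cost is shifted by a smooth $u_d$.

2) For the ball take $\bar y$ radial about a point of $\Omega$, with $0\le\bar y'(r)\le1$ and $\bar y'=1$ exactly on an interval $[r_1,r_2]$, $0<r_1<r_2$. On $\Sigma$ we have $\bar u=-(n-1)/r$, which increases with $r$. So we may take $p=\bar u$. Then $u_d=0$, and only the separable form of the flux is missing.
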